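# A Short Proof, by Gap Functions, of a Corrected Existence Theorem for Viscosity Solutions to Pessimistic Bilevel Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under compactness and semicontinuity assumptions, with further conditions depending on the family, Lignola and Morgan stated that a pessimistic bilevel problem in a Banach space has viscosity solutions for nine families of approximate lower level solutions. We describe all the families by four gap functions and obtain one short proof for seven of them. The solution may depend on the sequence of tolerances, and the ambient set is taken convex when infeasible responses are allowed. Examples show that neither proviso can be dropped. The assertions for the other two families, both of proximal type, are false as stated. We recover one in finite dimension, or under a stronger convexity assumption, and for the other we prove convergence of the values only.

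## 1 Introduction

This paper deals with pessimistic bilevel optimization problems, $(PBOP)$, whose lower level is posed in a Banach space. The follower's solution map need not be lower semicontinuous, so the leader's infimum need not be attained. Earlier work has met this difficulty in two steps:

1) replacing the follower's optimal responses by approximate ones, so that the leader's problem becomes solvable;

2) letting the tolerance vanish and taking a cluster point of the leader's decisions, called a *viscosity solution*, as a substitute for an exact solution.

For step 1) see Loridan and Morgan [3, 4] and Lignola and Morgan [5]. Recent treatments based on $\varepsilon$-solutions are [9, Theorem 2.3.4] and [10]. Step 2) is due to Lignola and Morgan [1, 2, 6, 7] and is surveyed in [8].

Our subject is Theorem 4.1 of [1], which asserts the existence of viscosity solutions for nine families of approximate responses. The only argument for the whole statement known to us is the one given there. It treats the families largely one by one, through ten propositions, and imports results from four earlier papers. Our comments refer to the working paper [1]; we have not compared it with the full texts of the journal version [2] or of [7, 8].

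Here every family is described by a sublevel set of a gap function, and two facts are proved about these functions. Points with vanishing gap accumulate at optimal responses, and the gaps are upper semicontinuous. One explicit contraction then handles the non-strict inequalities. Four short propositions give seven of the nine families, with no appeal to the results of [1] or of its references.

The theorem cannot be proved exactly as printed, because in that form it is false. Four corrections are needed, and each is justified by an example.

- The assertion for the non-strict proximal family $\mathfrak P$ fails, already on the real line. Convergence of the values survives.
- The assertion for the infeasible proximal family $\widetilde{\mathfrak P}_d$ fails in $\ell^2$. We prove it in finite dimension, and also when the follower's objective is convex on the whole ambient set.
- The ambient set of the three infeasible families is left undefined in [1]. It cannot be arbitrary, and we take it convex.
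- The viscosity solution must be allowed to depend on the sequence of tolerances. It does so in the proof in [1], though not in the definition.

Section 2 contains the setting, the two facts on gap functions and the strict feasible families. Section 3 treats the other families, and Section 4 proves the existence theorem. The examples are in Section 5, and Section 6 concludes.

## 2 Preliminaries and gap functions

### 2.1 Setting, assumptions and definitions

Let $T'$ be a nonempty subset of a Hausdorff space $(T,\tau)$, and let $Y'$ be a nonempty subset of a Banach space $Y$. Let $F,L:T'\times Y'\to\mathbb R$, and let $\emptyset\ne\mathcal K(t)\subseteq Y'$ for $t\in T'$. Denote by $\mathcal M(t)$ the set of minimizers of $F(t,\cdot)$ on $\mathcal K(t)$. The problem is
$$(PBOP)\qquad \text{minimize }\ \sup_{y\in\mathcal M(t)}L(t,y)\ \text{ over } t\in T',$$
and its infimum $\omega$ is the *security value*.

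The strong and weak topologies of $Y$ are $s$ and $w$, with convergence written $\to$ and $\rightharpoonup$. All semicontinuity notions are sequential, and $t_n\to t$ means $\tau$-convergence in $T'$. By $(\varepsilon_n)_n$ we always mean a sequence of positive numbers decreasing to $0$. We write $a^+=\max\{a,0\}$.

The following assumptions hold throughout.

- $A_1)$ $T'$ is sequentially compact.
- $A_2)$ If $t_n\to t$ and $z\in\mathcal K(t)$, there are $z_n\in\mathcal K(t_n)$ with $z_n\to z$.
- $A_3)$ If $t_n\to t$ and $z_n\in\mathcal K(t_n)$, a subsequence of $(z_n)_n$ converges weakly to a point of $\mathcal K(t)$.
- $A_4)$ $F$ is $(\tau\times w)$-lower semicontinuous and $(\tau\times s)$-upper semicontinuous.
- $A_5)$ $L$ is $(\tau\times s)$-lower semicontinuous.
- $A_6)$ For each $t\in T'$ there is a sequence $t_n\to t$ such that $\limsup_n L(t_n,y_n)\le L(t,y)$ whenever $y_n\rightharpoonup y$ in $Y'$.

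They all follow from the general hypotheses of [1, Theorem 4.1]; in particular, $A_3)$ combines the closedness and the subcontinuity of $\mathcal K$. The next conditions are used only where stated.

- $(C)$ For each $t$, the set $\mathcal K(t)$ is convex and $F(t,\cdot)$ is convex on it.
- $(D)$ For each $t$ and $\theta>0$ there are $\eta>0$ and a neighbourhood $Q$ of $t$ in $T'$ such that $d(y,\mathcal M(t'))<\theta$ whenever $t'\in Q$, $y\in\mathcal K(t')$ and $F(t',y)\le\inf_{\mathcal K(t')}F(t',\cdot)+\eta$.
- $(E)$ If $t_n\to t$, and $u_n\ne v_n$ in $Y'$ converge weakly to the same point of $\mathcal K(t)$, then
$$\liminf_n\frac{F(t_n,u_n)-F(t_n,v_n)}{\|u_n-v_n\|}\le0 .$$

In [1] these are, respectively, conditions i)–ii) of Proposition 3.1, condition ii) of Proposition 2.6, and condition iii) of Proposition 3.2 taken for every $\varepsilon>0$.

By $A_3)$, each $\mathcal K(t)$ is weakly sequentially compact. Hence $\mathcal M(t)\neq\emptyset$, and every point of $Y$ has a nearest point in $\mathcal K(t)$. By $A_1)$ and $A_3)$, every sequence in $\bigcup_t\mathcal K(t)$ has a weakly convergent, hence bounded, subsequence. Therefore
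$$R:=\operatorname{diam}\bigcup_{t\in T'}\mathcal K(t)<\infty .$$

**Definition 2.1** [1] *A family $\mathfrak T=\{\mathcal T^\varepsilon,\ \varepsilon>0\}$ of set-valued maps from $T'$ to $Y'$ is an inner regularization if:*

- $R_1)$ *$\mathcal M(t)\subseteq\mathcal T^\varepsilon(t)$ for all $t$ and $\varepsilon$;*
- $R_2)$ *if $t_n\to t$ and $y_n\in\mathcal T^{\varepsilon_n}(t_n)$, every weak limit of a subsequence of $(y_n)_n$ lies in $\mathcal M(t)$;*
- $R_3)$ *if $t_n\to t$ and $y\in\mathcal T^\varepsilon(t)$, there are $y_n\to y$ with $y_n\in\mathcal T^\varepsilon(t_n)$ for large $n$.*

In place of $R_2)$ we shall verify the following property, which implies it when applied to subsequences:

- $R_2^*)$ if $t_n\to t$ and $y_n\in\mathcal T^{\varepsilon_n}(t_n)$, a subsequence of $(y_n)_n$ converges weakly to a point of $\mathcal M(t)$.

For any family $\mathfrak T$, put $i_\varepsilon(t)=\sup_{y\in\mathcal T^\varepsilon(t)}L(t,y)$.

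**Definition 2.2** *Let $\mathfrak T$ be an inner regularization. A point $\widetilde t\in T'$ is a $\mathfrak T$-viscosity solution along $(\varepsilon_n)_n$ if there are $t_n\in T'$ such that:*

- $V_1)$ *a subsequence of $(t_n)_n$ converges to $\widetilde t$;*
- $V_2)$ *$t_n$ minimizes $i_{\varepsilon_n}$ on $T'$ for each $n$;*
- $V_3)$ *$i_{\varepsilon_n}(t_n)\to\omega$.*

Read literally, [1, Definition 2.2] asks for one point that serves for all sequences $(\varepsilon_n)_n$. Example 5.4 shows that there may be none.

### 2.2 Inner regularizations from gap functions

For $t\in T'$ and $y,z\in Y'$, define
$$h_M(t,y,z)=F(t,y)-F(t,z),\qquad h_P=h_M-\|y-z\|^2,\qquad h_E=\frac{h_M^{\,+}}{\|y-z\|},$$
with $h_E=0$ when $y=z$. The four *gap functions* are
$$g_X(t,y)=\sup_{z\in\mathcal K(t)}h_X(t,y,z)\quad(X=M,P,E),\qquad g_D(t,y)=d(y,\mathcal M(t)).$$
These functions are not new. The gap $g_P$ is the objective minus its Moreau envelope; it is akin to Fukushima's regularized gap [11] and has been used in bilevel programming [12]. On $\mathcal K(t)$, the gap $g_E$ is the global slope of $F(t,\cdot)$ [13].

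The nine families of [1] are as follows.

| Condition defining $y\in\mathcal T^\varepsilon(t)$ | $g=g_M$ | $g=g_D$ | $g=g_E$ | $g=g_P$ |
|---|---|---|---|---|
| $y\in\mathcal K(t)$, $g(t,y)<\varepsilon$ | $\widetilde{\mathfrak M}$ | $\widetilde{\mathfrak D}$ | $\widetilde{\mathfrak E}$ | $\widetilde{\mathfrak P}$ |
| $y\in\mathcal K(t)$, $g(t,y)\le\varepsilon$ | $\mathfrak M$ | | | $\mathfrak P$ |
| $y\in Y'$, $d(y,\mathcal K(t))\le\varepsilon$, $g(t,y)<\varepsilon$ | $\widetilde{\mathfrak M}_d$ | | $\widetilde{\mathfrak E}_d$ | $\widetilde{\mathfrak P}_d$ |

In the last row, [1] lets $y$ range over an undefined set $K$, which we read as $Y'$. For $\widetilde{\mathfrak E}$ and $\widetilde{\mathfrak E}_d$, the inequality in [1] amounts to $h_E(t,y,z)<\varepsilon$ for all $z\in\mathcal K(t)$. These two families are used only under $(E)$. The supremum is then attained (Proposition 2.2), so that inequality is equivalent to $g_E(t,y)<\varepsilon$.

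Every gap vanishes on $\mathcal M(t)$, so all nine families satisfy $R_1)$. We turn first to $R_2^*)$.

**Proposition 2.1** *Let $g$ be one of the four gaps. Let $t_n\to t$ and $y_n\in Y'$ satisfy*
$$d(y_n,\mathcal K(t_n))\to0,\qquad \limsup_n g(t_n,y_n)\le0 .$$
*If $g=g_P$, assume also $(C)$ and $y_n\in\mathcal K(t_n)$. Then a subsequence of $(y_n)_n$ converges weakly to a point of $\mathcal M(t)$.*

**Proof.** Let $g=g_M$. Applying $A_3)$ to nearest points of $\mathcal K(t_n)$ to $y_n$, we may assume that $y_n\rightharpoonup y\in\mathcal K(t)$. Given $z\in\mathcal K(t)$, take $z_n$ as in $A_2)$. Then
$$F(t_n,y_n)\le F(t_n,z_n)+g_M(t_n,y_n),$$
and $A_4)$ gives $F(t,y)\le F(t,z)$. Thus $y\in\mathcal M(t)$.

The other three cases reduce to this one. For $g_D$, apply it to points $v_n\in\mathcal M(t_n)$ with $\|y_n-v_n\|\to0$. For $g_E$, note that for large $n$
$$g_M(t_n,y_n)\le\big(R+d(y_n,\mathcal K(t_n))\big)\,g_E(t_n,y_n).$$
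For $g_P$, let $0<\lambda<1$. Whenever $F(t,\cdot)$ is convex on a segment $[y,z]\subseteq Y'$, we have
$$h_P\big(t,y,(1-\lambda)y+\lambda z\big)\ \ge\ \lambda\,h_M(t,y,z)-\lambda^2\|y-z\|^2. \tag{1}$$
Hence $(C)$ gives $g_M(t_n,y_n)\le g_P(t_n,y_n)/\lambda+\lambda R^2$. Letting $n\to\infty$ and then $\lambda\to0$, we get $\limsup_n g_M(t_n,y_n)\le0$. $\square$

The test point in (1) comes from [1, Proposition 3.1]. There it is used after passing to the limit. Using it beforehand avoids taking a weak limit inside the squared norm.

**Proposition 2.2** *The gaps $g_M$ and $g_P$ are $(\tau\times s)$-upper semicontinuous on $T'\times Y'$. So is $g_E$ under $(E)$, and so is $g_D$ under $(D)$. In the first three cases, the supremum defining the gap is attained.*

**Proof.** Let $t_n\to t$ and $y_n\to y$ in $Y'$. For the first three gaps we use the argument of Berge's maximum theorem [14]. If $z_n\in\mathcal K(t_n)$ and $z_n\rightharpoonup z\in\mathcal K(t)$, then
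$$\limsup_n h_X(t_n,y_n,z_n)\le h_X(t,y,z). \tag{2}$$
This follows from $A_4)$ and the weak lower semicontinuity of the norm, unless $X=E$ and $y=z$. In that case, a subsequence with $h_E(t_n,y_n,z_n)\ge\delta>0$ would contradict $(E)$, so (2) holds again.

With $(t_n,y_n)$ constant and $(z_n)_n$ a maximizing sequence, $A_3)$ and (2) show that the supremum is attained. In general, let $z_n$ attain $g_X(t_n,y_n)$. Choose a subsequence realizing $\limsup_n g_X(t_n,y_n)$ along which $z_n\rightharpoonup z\in\mathcal K(t)$. By (2), this upper limit is at most $h_X(t,y,z)\le g_X(t,y)$.

For $g_D$, let $z\in\mathcal M(t)$ and take $z_n$ as in $A_2)$. By the first part, $\limsup_n g_M(t_n,z_n)\le0$, so $(D)$ gives $d(z_n,\mathcal M(t_n))\to0$. Hence $\limsup_n g_D(t_n,y_n)\le\|y-z\|$. Take the infimum over $z\in\mathcal M(t)$. $\square$

**Corollary 2.1** *The family $\widetilde{\mathfrak M}$ is an inner regularization satisfying $R_2^*)$. So are $\widetilde{\mathfrak D}$ under $(D)$, $\widetilde{\mathfrak E}$ under $(E)$, and $\widetilde{\mathfrak P}$ under $(C)$.*

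**Proof.** Proposition 2.1 gives $R_2^*)$. For $R_3)$, use $A_2)$ to choose $y_n\in\mathcal K(t_n)$ with $y_n\to y$. Since $g(t,y)<\varepsilon$, Proposition 2.2 gives $g(t_n,y_n)<\varepsilon$ for large $n$. $\square$

## 3 Further inner regularizations

Each remaining family involves one non-strict inequality, which a perturbation of $t$ may violate. The classical remedy is to move towards a point where the inequality is strict; see [15], and [5] for $\mathfrak M$. One formula does this for four families.

**Proposition 3.1** *Condition $R_3)$ holds:*

1. *for $\mathfrak M$, under $(C)$;*
2. *for $\widetilde{\mathfrak M}_d$ and $\widetilde{\mathfrak P}_d$ if $Y'$ is convex, and for $\widetilde{\mathfrak E}_d$ if in addition $(E)$ holds.*

**Proof.** Let $t_n\to t$ and $y\in\mathcal T^\varepsilon(t)$. In each case we choose points $v_n\to y$ and $p_n\in\mathcal K(t_n)$, and numbers $a_n\ge0$ with $\limsup_n a_n\le\varepsilon$. We then set
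$$\theta_n=\frac{\varepsilon}{\max\{\varepsilon,a_n\}},\qquad y_n=\theta_nv_n+(1-\theta_n)p_n .$$
Thus $\theta_na_n\le\varepsilon$ and $\theta_n\to1$. Since $(p_n)_n$ is bounded, $y_n\to y$.

*Point 1.* Take $v_n\in\mathcal K(t_n)$ from $A_2)$, any $p_n\in\mathcal M(t_n)$, and $a_n=g_M(t_n,v_n)$. Proposition 2.2 gives $\limsup_n a_n\le\varepsilon$. By $(C)$, $y_n\in\mathcal K(t_n)$ and $g_M(t_n,y_n)\le\theta_na_n\le\varepsilon$.

*Point 2.* Take $v_n=y$. By $A_2)$, let $p_n\in\mathcal K(t_n)$ converge to a nearest point of $\mathcal K(t)$ to $y$, and put $a_n=\|y-p_n\|$. Then $y_n\in Y'$ and $d(y_n,\mathcal K(t_n))\le\theta_na_n\le\varepsilon$. Proposition 2.2 gives $g(t_n,y_n)<\varepsilon$ for large $n$. $\square$

Proposition 2.1 gives $R_2^*)$ for all these families except $\widetilde{\mathfrak P}_d$, for which $(C)$ is not enough (Example 5.2). The next proposition serves only to repair that case. It uses the condition

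- $(C')$ either $\dim Y<\infty$, or for each $t$ the set $\mathcal K(t)$ has nonempty interior and $F(t,\cdot)$ is convex on $Y'$.

**Proposition 3.2** *If $Y'$ is convex and $(C)$ and $(C')$ hold, then $\widetilde{\mathfrak P}_d$ satisfies $R_2^*)$.*

**Proof.** Let $t_n$ and $y_n$ be as in $R_2^*)$, and choose $p_n\in\mathcal K(t_n)$ with $\|y_n-p_n\|\le\varepsilon_n$. By $A_3)$, we may assume that $p_n$ and $y_n$ converge weakly to some $y\in\mathcal K(t)$. We show that $y\in\mathcal M(t)$.

If $\dim Y<\infty$, both sequences converge strongly, so $F(t_n,p_n)-F(t_n,y_n)\to0$ by $A_4)$. Since
$$g_P(t_n,p_n)\le g_P(t_n,y_n)+F(t_n,p_n)-F(t_n,y_n)+\varepsilon_n(2R+\varepsilon_n),$$
Proposition 2.1 applies to $(p_n)_n$ and gives $y\in\mathcal M(t)$.

In the other case, fix $z\in\operatorname{int}\mathcal K(t)$ and $0<\lambda<1$. Take $z_n$ as in $A_2)$, and define $v_n$ by
$$(1-\lambda)y_n+\lambda v_n=(1-\lambda)p_n+\lambda z_n\ \in\mathcal K(t_n).$$
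Then $v_n\to z$, so $v_n\in Y'$ for large $n$. Also $\limsup_n\|y_n-v_n\|\le R$. By (1), for large $n$,
$$\varepsilon_n>g_P(t_n,y_n)\ge\lambda\big(F(t_n,y_n)-F(t_n,v_n)\big)-\lambda^2\|y_n-v_n\|^2 .$$
Now $A_4)$ gives $F(t,y)\le F(t,z)+\lambda R^2$, and letting $\lambda\to0$ gives $F(t,y)\le F(t,z)$. This extends to every $z\in\mathcal K(t)$, because the interior of this convex set is dense in it and $F(t,\cdot)$ is strongly upper semicontinuous. $\square$

## 4 The existence theorem

The last step follows the scheme of [1, Propositions 2.7 and 4.1]. Here compactness comes from $R_2^*)$, so no coercivity of $-L$ is needed.

**Proposition 4.1** *Let $\mathfrak T$ satisfy $R_1)$ and $R_2^*)$, and let $(\varepsilon_n)_n$ be given. Then $\inf_{T'}i_{\varepsilon_n}\to\omega$. If $\mathfrak T$ also satisfies $R_3)$, there is a $\mathfrak T$-viscosity solution along $(\varepsilon_n)_n$.*

**Proof.** Put $\varphi_n=\inf_{T'}i_{\varepsilon_n}$. By $R_1)$, $\varphi_n\ge\omega$. Fix $t\in T'$, a sequence $t_n\to t$ as in $A_6)$, and a real number $a<\limsup_n\varphi_n$. For $n$ in an infinite set $N$, there are $y_n\in\mathcal T^{\varepsilon_n}(t_n)$ with $L(t_n,y_n)>a$. By $R_2^*)$, we may shrink $N$ so that $y_n\rightharpoonup y\in\mathcal M(t)$ along $N$. Set $y_n=y$ for $n\notin N$. Then $A_6)$ gives
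$$a\le L(t,y)\le\sup_{\mathcal M(t)}L(t,\cdot).$$
As $a$ and $t$ are arbitrary, $\varphi_n\to\omega$.

Now assume $R_3)$. For any $t_n\to t$ and $y\in\mathcal T^\varepsilon(t)$, take $y_n$ as in $R_3)$. By $A_5)$,
$$L(t,y)\le\liminf_n L(t_n,y_n)\le\liminf_n i_\varepsilon(t_n).$$
So $i_\varepsilon$ is lower semicontinuous. By $A_1)$, each $i_{\varepsilon_n}$ has a minimizer, and a subsequence of these minimizers converges. This gives $V_1)$ and $V_2)$, and the first part gives $V_3)$. $\square$

The items below are numbered as in [1, Theorem 4.1].

**Theorem 4.1** *Assume $A_1)$–$A_6)$. In each of the following cases $\mathfrak T$ is an inner regularization, and for every $(\varepsilon_n)_n$ there is a $\mathfrak T$-viscosity solution of $(PBOP)$ along $(\varepsilon_n)_n$:*

1. *$\mathfrak T=\widetilde{\mathfrak M}$;*
2. *$\mathfrak T=\widetilde{\mathfrak D}$, if $(D)$ holds;*
3. *$\mathfrak T=\widetilde{\mathfrak E}$, if $(E)$ holds;*
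4. *$\mathfrak T=\mathfrak M$ or $\mathfrak T=\widetilde{\mathfrak P}$, if $(C)$ holds;*
5. *$\mathfrak T=\widetilde{\mathfrak M}_d$, if $Y'$ is convex;*
6. *$\mathfrak T=\widetilde{\mathfrak E}_d$, if $Y'$ is convex and $(E)$ holds;*
7. *$\mathfrak T=\widetilde{\mathfrak P}_d$, if $Y'$ is convex and $(C)$ and $(C')$ hold.*

*For $\mathfrak T=\mathfrak P$, under $(C)$, one has $\inf_{T'}i_{\varepsilon_n}\to\omega$.*

**Proof.** All the families satisfy $R_1)$. Condition $R_2^*)$ follows from Proposition 3.2 in case 7, and from Proposition 2.1 for the other families, including $\mathfrak P$. In cases 1–7, $R_3)$ follows from Corollary 2.1 or Proposition 3.1. Apply Proposition 4.1. $\square$

**Remark 4.1** Several hypotheses of [1] have not been used:

- the coercivity of $-L$;
- the $(\tau\times w)$-lower semicontinuity of $L$, for which $A_5)$ suffices;
- the convexity of $\mathcal K(t)$ in cases 2, 5 and 6;
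- the condition that $\bigcap_{n\ge\nu}\mathcal K(t_n)$ have nonempty interior for some $\nu$ whenever $(t_n)_n$ converges, in cases 5 and 6.

The last condition implies $\operatorname{int}\mathcal K(t)\neq\emptyset$. So in case 7, condition $(C')$ adds to the hypotheses of [1] only that $\dim Y<\infty$ or that $F(t,\cdot)$ be convex on all of $Y'$.

## 5 Counterexamples

In each example, $T'\times Y'$ is $(\tau\times w)$-sequentially compact, $L$ is $(\tau\times w)$-continuous, and $A_2)$–$A_4)$, $(C)$ and the interior condition of Remark 4.1 hold. Thus the hypotheses of [1, Theorem 4.1] are met for the families concerned.

The first example shows that $\mathfrak P$ cannot be included in case 4.

**Example 5.1** Let $T'=Y'=\mathcal K(t)=[0,1]$, $F(t,y)=ty$ and $L(t,y)=t+(2y-1)^+$. Then
$$g_P(t,y)=\max_{z\in[0,1]}\big(t(y-z)-(y-z)^2\big)\le t^2/4,$$
with equality when $y\ge t/2$. Take $\mathfrak T=\mathfrak P$ and $0<\varepsilon<1/4$.

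If $t\le2\sqrt\varepsilon$, then $\mathcal T^\varepsilon(t)=[0,1]$ and $i_\varepsilon(t)=t+1$. If $t>2\sqrt\varepsilon$, then $0\in\mathcal T^\varepsilon(t)\subseteq[0,1/2]$ and $i_\varepsilon(t)=t$. The infimum $2\sqrt\varepsilon$ of $i_\varepsilon$ is not attained. So both $R_3)$ and $V_2)$ fail, whatever the sequence $(\varepsilon_n)_n$.

The second example shows that $(C')$ cannot be omitted in case 7.

**Example 5.2** Let $T'$ be a single point, which we drop from the notation. Let $Y=\ell^2$, with unit vectors $e_k$ and coordinates $y(k)$, and let $Y'$ be the closed ball of radius $2$ about $0$. Put
$$\mathcal K=\{y\in Y':y(2)\le0\},\qquad L(y)=y(1),\qquad F(y)=y(1)+\sup_{k\ge3}\big(y(k)-k\,y(2)^+\big)^+ .$$

As a supremum of weakly continuous functions, $F$ is weakly lower semicontinuous. It is also strongly upper semicontinuous at each $y$. Indeed, the terms with $k\le N$ are continuous and nonnegative. At a point $v$, the other terms are at most $\|v-y\|+\sup_{k>N}|y(k)|$, and the last supremum tends to $0$ as $N\to\infty$.

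On $\mathcal K$ we have $F(y)=y(1)+\sup_{k\ge3}y(k)^+$. This function is convex, and its only minimizer on $\mathcal K$ is $-2e_1$. Hence $\omega=-2$.

For $k\ge3$ let $u_k=e_k+e_2/k\in Y'$. Then $d(u_k,\mathcal K)\le1/k$ and $F(u_k)=L(u_k)=0$. For every $z\in\mathcal K$,
$$F(z)+\|z-u_k\|^2\ge\big(z(1)+z(1)^2\big)+\big(z(k)+(1-z(k))^2\big)\ge-\tfrac14+\tfrac34>0 .$$
Thus $g_P(u_k)<0$. For $\mathfrak T=\widetilde{\mathfrak P}_d$, it follows that $u_k\in\mathcal T^\varepsilon$ as soon as $1/k\le\varepsilon$. So $i_\varepsilon\ge0$ for every $\varepsilon>0$, and $V_3)$ fails.

The third example shows that the convexity of $Y'$ cannot be omitted in cases 5–7.

**Example 5.3** Let
$$T'=[0,1],\qquad Y'=[-2,0]\cup\{2^{-k}:k\ge1\},\qquad \mathcal K(t)=[-2,-t].$$
Take $F=0$, so that $(E)$ holds, and $L(t,y)=t+y^+$. For all three infeasible families, $\mathcal T^\varepsilon(t)=\{y\in Y':y\le\varepsilon-t\}$.

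Let $\varepsilon=2^{-n}$. Then $i_\varepsilon(0)=\varepsilon$, while $i_\varepsilon(t)=t+\varepsilon/2$ for $0<t\le\varepsilon/2$, and $i_\varepsilon(t)\ge t$ for $t>\varepsilon/2$. The infimum $\varepsilon/2$ is not attained, so $V_2)$ fails at every term of the sequence $(2^{-n})_n$.

The last example shows that the dependence on $(\varepsilon_n)_n$ is unavoidable.

**Example 5.4** Let $T'=\{-1,1\}$, $Y'=\mathcal K(t)=[0,1]$ and $F(t,y)=y$. Put $L(t,0)=0$ and $L(t,y)=y(2+t\sin\ln y)$ for $y>0$. The function $L(t,\cdot)$ is continuous, and it is increasing because its derivative is at least $2-\sqrt2$. For $\mathfrak T=\widetilde{\mathfrak M}$ and $\varepsilon<1$, we have $\mathcal T^\varepsilon(t)=[0,\varepsilon[$, and so
$$i_\varepsilon(t)=\varepsilon(2+t\sin\ln\varepsilon).$$
Along $\varepsilon_n=e^{\pi/2-2\pi n}$ the only minimizer is $t=-1$. Along $\varepsilon_n=e^{-\pi/2-2\pi n}$ it is $t=1$. No point is a viscosity solution along both sequences.

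## 6 Conclusions

When approximate responses are described by gap functions, condition $R_2)$ reduces to a comparison with the ordinary optimality gap. Condition $R_3)$ reduces to upper semicontinuity and one contraction. Under $A_1)$–$A_6)$ and the conditions listed in Theorem 4.1, this gives viscosity solutions along every sequence of tolerances for seven of the families in [1], and a short additional argument gives an eighth under $(C')$. At each point where Theorem 4.1 says less than the printed statement of [1], Section 5 shows that the printed statement fails.
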